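# HOW LITTLE DOES SCALE-TIME EQUIVALENCE NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much calculation does it take to show that model size can replace training time? For the *random subspace model*, Anonymous (2027) show that the representation of a model of scale $p$ at time $t$ lies within $O(p^{-1/2})$ of a deterministic curve evaluated at $pt$, when $pt$ is bounded. Their argument computes mixed fourth moments of correlated Gaussians entry by entry, then invokes Grönwall's inequality. We prove the same theorem, with the same constants and for all times at once, using neither. Rotating a pair of Gaussian vectors gives the variance of the random kernel in one line, from second moments alone. Examining the single instant at which a weighted velocity is largest gives the dependence on time. The proof is self-contained and takes four displayed formulas.

## 1 INTRODUCTION

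A model trained in a random $p$-dimensional subspace of a larger parameter space learns roughly $p$ times as fast as a fixed reference flow. Theorem 3.1 of Anonymous (2027) quantifies this *scale-time equivalence*. We ask: *what is the least that one has to compute in order to prove it?*

**Our contribution is a simpler proof; the bound itself is unchanged.** Like the original, the proof splits the random kernel into its mean and a fluctuation, and applies Markov's inequality to the fluctuation. We replace the two estimates that carry the work.

**Randomness.** If $z,z'$ are independent copies of a centered Gaussian vector, then $zz^\top-z'z'^\top=uv^\top+vu^\top$ for another such pair $u,v$. The right side is bilinear in independent vectors, so its mean square can be read off from their covariance.

**Dynamics.** We bound the *velocity* of the error first. Where its exponentially weighted norm is largest, the exponential terms in the differential inequality cancel and leave exactly the constant required.

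Table 1 lists the results and where each is proved.

Table 1: **Scope of this note.** The middle column refers to Anonymous (2027).

| Claim | Status | Where |
|---|---|---|
| Error bound for all $t\ge0$ | Their Thm. 3.1, reproved in full | Thm. 3.1, App. A |
| Comparison of two scales | Their Cor. 3.2, same deduction | Cor. 3.2, App. A |
| Sublevel-set hypotheses and non-Gaussian entries | Their Remarks 3.3 and A.1, same constants | Remarks 3.3, A.1 |
| The rate in $p$ and the exponent are attained | Example, not used in the proof | Remark A.2 |

## 2 RELATED WORK

**Scale-time equivalence.** The inequality appears as Theorem 1 of Boopathy & Fiete (2024), with the smoothness hypothesis worded differently. We use the formulation of Anonymous (2027), whose Appendix A is the simplest earlier proof we know. Equation 5 below and the use of Markov's inequality come from that proof. Malladi et al. (2023) and Park et al. (2023) use the related fact that random projections nearly preserve a training kernel.

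**Sample covariance matrices.** The random kernel is an unnormalized Gaussian sample covariance matrix. Its variance is classical and follows, for example, from the fourth-moment formula of Isserlis (1918). Puchkin et al. (2023) give much finer results on the Frobenius error. Replacing a Gaussian square by a product of independent copies is known as *decoupling* (Levina & Vershynin, 2012; van Handel, 2017, Lemma 5.2), and we take the sum-and-difference substitution from the latter. Those works use decoupling as an inequality that loses a constant factor. For the squared Frobenius norm it is an identity, so nothing is lost here.

**Perturbed differential equations.** Nearby flows are usually compared through the inequality of Grönwall (1919). Exponentially weighted maximum norms are a standard alternative, due to Bielecki (1956). We apply such a norm to the derivative of the error. Neither this device nor decoupling is new, and we prove directly everything we use from them.

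## 3 SCALE-TIME EQUIVALENCE FROM A ROTATION AND A MAXIMUM

### 3.1 The model

**Setup.** Fix a nonzero matrix $K\in\mathbb R^{r\times P}$, a vector $\beta_0\in\mathbb R^P$, a loss $L:\mathbb R^r\to\mathbb R$ and a learning rate $\eta>0$. Draw $R\in\mathbb R^{P\times p}$ with independent $\mathcal N(0,1)$ entries. The parameters $\theta_t\in\mathbb R^p$ start at $0$ and follow $\dot\theta=-\eta\nabla_\theta L(K(R\theta+\beta_0))$. By the chain rule, the *representation* $\alpha_t=K(R\theta_t+\beta_0)$ satisfies

$$\dot\alpha_t=-\eta\,KRR^\top K^\top\nabla L(\alpha_t),\qquad \alpha_0=K\beta_0. \tag{1}$$

With $G=KK^\top$, the deterministic reference curve is defined by

$$\dot A_s=-\eta\,G\,\nabla L(A_s),\qquad A_0=K\beta_0. \tag{2}$$

### 3.2 Main result

Unmarked norms are Euclidean or operator norms. Put

$$\lambda_K=\|G\|,\qquad C_K=\frac{\sqrt{\|K\|_F^4+\|KK^\top\|_F^2}}{\lambda_K}=\frac{\sqrt{(\operatorname{tr}G)^2+\operatorname{tr}(G^2)}}{\lambda_K}.$$

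**Theorem 3.1** (Scale-time equivalence; Anonymous, 2027)**.** *Let $L$ be $l$-Lipschitz and $\nabla L$ be $h$-Lipschitz, with $h>0$, and let $0<\epsilon<1$. On an event of probability at least $1-\epsilon$, every $t\ge0$ satisfies*

$$\|\alpha_t-A_{pt}\|\le\frac{l\,C_K}{h\sqrt{p\epsilon}}\left(e^{\eta h\lambda_K\,pt}-1\right). \tag{3}$$

The vector fields in equations 1 and 2 are Lipschitz, so both curves exist for all time and are continuously differentiable. Appendix A contains the whole proof.

**Why the bound has this form.** For independent $u,v\sim\mathcal N(0,G)$, the two terms under the square root in $C_K$ are $\mathbb E[\|u\|^2\|v\|^2]$ and $\mathbb E[(u^\top v)^2]$. They are the square term and the cross term in $\frac12\|uv^\top+vu^\top\|_F^2$. The factor in parentheses comes from integrating a purely exponential bound on the velocity.

**Corollary 3.2** (Two scales at equal progress; proof in Appendix A)**.** *Let $\alpha^{(1)},\alpha^{(2)}$ be the representations of models of scales $p_1,p_2$. With probability at least $1-2\epsilon$, every $s\ge0$ satisfies*

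$$\big\|\alpha^{(1)}_{s/p_1}-\alpha^{(2)}_{s/p_2}\big\|\le\frac{l\,C_K}{h\sqrt\epsilon}\big(e^{\eta h\lambda_Ks}-1\big)\big(p_1^{-1/2}+p_2^{-1/2}\big).$$

**Remark 3.3** (Weaker hypotheses)**.** Both extensions given by Anonymous (2027) carry over (Remark A.1).

(a) The bound $\|\nabla L\|\le l$ and the $h$-Lipschitz property of $\nabla L$ are required only on $\{\alpha:L(\alpha)\le L(K\beta_0)\}$.

(b) The entries of $R$ may be i.i.d. from any law with mean $0$, variance $1$ and fourth moment $\mu_4<\infty$. The term $\|K\|_F^4$ in $C_K$ is then multiplied by $1+\max(\mu_4-3,0)$.

### 3.3 In what sense is the proof simpler?

The original proof could be shortened by quoting Isserlis's formula or the variance of a Wishart matrix, but that would only move the calculation into a citation. Here the calculation is not needed: no matrix entry is written, no basis is chosen, and even the value $\mathbb E[g^4]=3$ for a standard Gaussian goes unused. The one comparison theorem that the original quotes is replaced by a cancellation. Table 2 compares the steps.

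Table 2: **The two proofs, step by step.** Equation numbers in the middle column are those of Anonymous (2027).

| Task | Original proof | This proof |
|---|---|---|
| Sum over columns | Square each entry, count $p(p-1)$ cross terms, subtract the squared mean, sum over entries (11–12, 14, 16–17) | Variances add |
| Variance of one column | Orthogonalize two correlated Gaussians, treat a zero row separately, expand a quartic (13) | One rotation, then second moments |
| Growth in time | Pass to an integral inequality and quote Grönwall (23–24) | Evaluate at a maximum |

## 4 DISCUSSION

**Limitations.** (1) The bound is the original one, including its factor $\epsilon^{-1/2}$. (2) It concerns gradient flow with fixed $K$, and has no bearing on the experiments or the double-descent conjecture of Anonymous (2027). (3) The proof still has a probabilistic part and a dynamical part. Each accounts for a real effect: in Remark A.2, the error has size $p^{-1/2}$ and grows with exactly the exponent in equation 3.

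**Outlook.** Equation 7 holds for every realization of $R$. Any sharper bound on the kernel fluctuation, for Gaussian or structured subspaces, can therefore be inserted without revisiting the dynamics.

## A PROOFS

To prove Theorem 3.1, write $N=KRR^\top K^\top-pG$, $\ \delta_t=\alpha_t-A_{pt}$ and $c=\eta h\lambda_Kp$.

**A rotation.** Take independent $u,v\sim\mathcal N(0,G)$. The vectors $z=(u+v)/\sqrt2$ and $z'=(u-v)/\sqrt2$ are jointly Gaussian and uncorrelated, so they too are independent $\mathcal N(0,G)$. Hence $uv^\top+vu^\top=zz^\top-z'z'^\top$ is a difference of two independent copies of the centered matrix $zz^\top-G$. The matrix $N$ is a sum of $p$ independent copies, one for each column of $KR$. Since variances add,

$$\mathbb E\|N\|_F^2=\frac p2\,\mathbb E\|uv^\top+vu^\top\|_F^2=p\,\mathbb E\big[\|u\|^2\|v\|^2+\operatorname{tr}(uu^\top vv^\top)\big]=p\big[(\operatorname{tr}G)^2+\operatorname{tr}(G^2)\big]. \tag{4}$$

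By Markov's inequality, $\|N\|_F\le\lambda_KC_K\sqrt{p/\epsilon}$ with probability at least $1-\epsilon$.

**A maximum.** Equations 1 and 2 give $\delta_0=0$ and

$$\|\dot\delta_t\|=\eta\,\big\|N\nabla L(\alpha_t)+pG\big(\nabla L(\alpha_t)-\nabla L(A_{pt})\big)\big\|\le\eta l\|N\|_F+c\|\delta_t\|. \tag{5}$$

Fix $T\ge0$, and let the continuous function $e^{-ct}\|\dot\delta_t\|$ attain its maximum $m$ over $[0,T]$ at $\tau$. Integrating $\|\dot\delta_t\|\le me^{ct}$ gives $c\|\delta_t\|\le m(e^{ct}-1)$ on $[0,T]$. So equation 5 at time $\tau$ yields

$$me^{c\tau}\le\eta l\|N\|_F+m(e^{c\tau}-1),\qquad\text{that is,}\qquad m\le\eta l\|N\|_F. \tag{6}$$

**Conclusion.** For every $R$ and every $T\ge0$, therefore,

$$\|\delta_T\|\le\frac mc\big(e^{cT}-1\big)\le\frac{l\,\|N\|_F}{h\lambda_Kp}\big(e^{cT}-1\big). \tag{7}$$

On the event $\|N\|_F\le\lambda_KC_K\sqrt{p/\epsilon}$, which does not involve $T$, this gives equation 3. $\square$

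**Proof of Corollary 3.2.** Outside an event of probability at most $2\epsilon$, equation 3 holds for both models. At the times $s/p_1$ and $s/p_2$ it compares them with the same point $A_s$. Add the two bounds. $\square$

**Remark A.1** (Proof of Remark 3.3)**.** (a) We argue as in Anonymous (2027). Both $\alpha_t$ and $A_{pt}$ solve an equation $\dot x=-M\nabla L(x)$ with $M$ positive semidefinite, so $\frac{d}{dt}L(x)=-\nabla L(x)^\top M\nabla L(x)\le0$. Both points thus remain in the sublevel set, and equation 5 evaluates $\nabla L$ nowhere else.

(b) Let $g$ be a column of $R$. Additivity of variance gives $\mathbb E\|N\|_F^2=p\,[\mathbb E\|Kg\|^4-\operatorname{tr}(G^2)]$. In the quartic form $\|Kg\|^4$, monomials containing a first power have mean $0$, and $g_j^2g_k^2$ has mean $1$ for $j\ne k$. Only the monomials $g_k^4$ have a mean that depends on the law, and their coefficients are $\|Ke_k\|^4$. Passing from Gaussian to general entries therefore adds $p(\mu_4-3)\sum_k\|Ke_k\|^4$ to the value in equation 4. This is at most $p\max(\mu_4-3,0)\|K\|_F^4$, and the rest of the proof is unaffected.

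**Remark A.2** (Both factors are attained)**.** Take $r=2$, $K=[I_2\;\,0]$, $\beta_0=0$, $\eta=1$ and $L(x,y)=\cos y-x$. Then $h=\lambda_K=1$ and $A_s=(s,0)$. Put $S=KRR^\top K^\top/p$, and let $Y_s$ be the second coordinate of $\sqrt p\,(\alpha_{s/p}-A_s)$. Equation 1 gives

$$\dot Y=a+b\,\frac{\sin(\kappa Y)}{\kappa},\qquad Y_0=0,\qquad (a,b,\kappa)=\big(\sqrt p\,S_{21},\,S_{22},\,p^{-1/2}\big).$$

The vector field extends smoothly to $\kappa=0$ and is $|b|$-Lipschitz in $Y$, so $Y_s$ is a continuous function of $(a,b,\kappa)$. By the central limit theorem and the law of large numbers, $(a,b,\kappa)$ converges in distribution to $(\xi,1,0)$ as $p\to\infty$, where $\xi\sim\mathcal N(0,1)$. Hence, for each fixed $s$, $Y_s$ converges in distribution to $\xi\,(e^s-1)$.
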